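\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,dsfont}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\let\vec\mathbf

\begin{document}
\title{Multiparameter Persistence Landscapes as Distance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A topological summary is only useful for statistics if it is stable. Vipond proved that the multiparameter persistence landscape is $1$-Lipschitz with respect to the interleaving distance. We show that the $k^{\text{th}}$ landscape of a module at a point \emph{equals} the interleaving distance from that module to the class of modules of dimension less than $k$ at that point. The proof takes a few lines, and Vipond's theorem is then the triangle inequality. We also derive the two companion results, stability for the persistence weighted Wasserstein distance and recovery of the rank invariant almost everywhere, from a single description of the difference of two landscapes. Neither pointwise finite dimensionality nor finite presentation is required.
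\end{abstract}

\section{Introduction}

Persistent homology turns a filtered data set into a persistence module. To average such modules, or to test hypotheses about them, one first maps them to a space of functions, and this map should not amplify noise. Bubenik's persistence landscape \cite{Bub15} is a standard choice for one parameter. Vipond \cite{Vip} extended it to several parameters, and the main theorem of that article (Theorem 4.1, or Theorem 30 in the journal version) bounds the supremum distance between two landscapes by the interleaving distance.

The proofs of this theorem known to us compare the ranks of two interleaved modules. A diagram chase gives the erosion inequality $\beta_M^{\vec a-\varepsilon\vec 1,\vec b+\varepsilon\vec 1}\le\beta_N^{\vec a,\vec b}$, which is then converted into a comparison of two suprema. This is done directly in \cite{Vip} and, for more general posets, in \cite{Fu}. Alternatively one passes through the erosion distance \cite{Pat,Puu}. Its exact relationship with the landscape distance was found in \cite{AN} for one parameter and in \cite{FMN} for several.

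In this article we replace the comparison by a statement about one module:
$$\lambda(M)(k,\vec x)=\inf\{d(M,N):\dim N_{\vec x}<k\},$$
where $d$ is the interleaving distance. The formula holds because a linear map factors through its image and through nothing smaller. The landscape is thus stable for the same reason as any distance to a fixed set.

We have not found this formula in the literature, but its ingredients are known. The modules which realise the infimum are the smoothings of Chazal, de Silva, Glisse and Oudot \cite{CdSGO}. Making an invariant stable by minimising it over nearby modules is the hierarchical stabilisation of \cite{SCLRO,GC}. Our observation is that this procedure, applied to $\dim M_{\vec x}$, produces the landscape. The model is the description of the $k^{\text{th}}$ singular value of a matrix as its distance to the matrices of rank less than $k$; see \cite{Pie}.

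Two further results accompany the main theorem in \cite{Vip}. Wasserstein stability (Proposition 4.1 there) is deduced from a $k^{\text{th}}$ maximum formula and a rearrangement inequality, as are the recent single parameter results of \cite{BZ,Bub26}. Injectivity (Proposition 4.2 there) uses finite presentations, their Betti numbers, and rescalings of the module. We obtain both by viewing a difference of landscape values as the length of an interval.

\subsection{Outline of Content}

Section \ref{Theory} fixes notation and verifies the triangle inequality. Section \ref{Landscapes} proves the distance formula. Section \ref{Stability} deduces the main theorem and then treats the two companion results. No result from the persistence literature is assumed.

\section{Multiparameter Persistence Theory}\label{Theory}

\subsection{Multiparameter Persistence Modules}

A \textit{persistence module} $M$ is a functor from $(\mathbb R^n,\le)$ to vector spaces over a fixed field. Equivalently it is a graded module $\bigoplus_{\vec y}M_{\vec y}$ on which the monomial $\vec z^{\vec v}$, for $\vec v\ge\vec 0$, acts by the maps $M(\vec y\le\vec y+\vec v)$. The \textit{rank invariant} $\beta_M^{\vec a,\vec b}\in\{0,1,\dots,\infty\}$ is the rank of $M(\vec a\le\vec b)$. It is \textit{monotone}: lowering $\vec a$ or raising $\vec b$ cannot increase it.

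A \textit{weight} is a vector $\vec w$ with positive entries and $\|\vec w\|_\infty=1$. Given a weight we write
$$\|\vec v\|^{\vec w}_\infty=\max_i w_i|v_i|,\qquad \vec u=(1/w_i)_i,\qquad \tau^h=\vec z^{h\vec u}\quad(h\ge0).$$
The main theorem concerns $\vec w=\vec u=\vec 1$, in which case we drop $\vec w$ from the notation. Throughout, $k\in\mathbb N=\{1,2,\dots\}$ and $t_+=\max(t,0)$, and we set $\infty-\infty=0\cdot\infty=0$.

\subsection{Interleavings}

\begin{defn}(Interleaving Distance)
An \textit{$h$-interleaving} of $M$ and $N$ is a pair of module maps $\varphi:M\to N$ and $\psi:N\to M$, each raising grades by $h\vec u$, such that $\psi\varphi=\tau^{2h}$ and $\varphi\psi=\tau^{2h}$. Let $d_{\vec w}(M,N)\in[0,\infty]$ be the infimum of the $h$ for which one exists.
\end{defn}

If $(\varphi',\psi')$ is an $h'$-interleaving of $N$ with a third module, then $\psi\psi'\varphi'\varphi=\psi\tau^{2h'}\varphi=\tau^{2(h+h')}$, and likewise in the other order. Hence $d_{\vec w}$ satisfies the triangle inequality.

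\begin{Remark}\label{general}
This is the distance $d^{\omega^{\vec w}}$ of \cite{Vip}, although the definition there, following \cite{BdSS}, looks more permissive. It allows any order preserving maps $\Gamma,K:\mathbb R^n\to\mathbb R^n$ with $\Gamma\vec y$ and $K\vec y$ between $\vec y$ and $\vec y+h\vec u$, and natural maps $\varphi_{\vec y}:M_{\vec y}\to N_{\Gamma\vec y}$, $\psi_{\vec y}:N_{\vec y}\to M_{K\vec y}$ whose composites are internal maps. Follow each of $\varphi_{\vec y},\psi_{\vec y}$ by the internal map into grade $\vec y+h\vec u$. By naturality the new composite on $M_{\vec y}$ is $M(K\Gamma\vec y\le\vec y+2h\vec u)\,\psi_{\Gamma\vec y}\varphi_{\vec y}=\tau^{2h}$, and symmetrically on $N_{\vec y}$. So we obtain an $h$-interleaving, and the distances agree. Taking $\Gamma\vec y=K\vec y=\vec y+h\vec 1$ also shows that $d_{\vec w}\le d$.
\end{Remark}

\section{Persistence Landscapes}\label{Landscapes}

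\begin{defn}(Weighted Persistence Landscape) \cite{Vip}
With $\sup\emptyset=0$, put
$$\lambda_{\vec w}(M)(k,\vec x)=\sup\{h\ge0:\beta_M^{\vec x-\vec v,\vec x+\vec v}\ge k\text{ whenever }\vec v\ge\vec 0\text{ and }\|\vec v\|_\infty^{\vec w}\le h\}.$$
The case $\lambda=\lambda_{\vec 1}$ is the \textit{uniform $\infty$-landscape}.
\end{defn}

The largest admissible $\vec v$ is $h\vec u$. So only the non-increasing function $r_M(h)=\beta_M^{\vec x-h\vec u,\vec x+h\vec u}$ matters, and
\begin{equation}\label{threshold}
\lambda_{\vec w}(M)(k,\vec x)=\sup\{h\ge0:r_M(h)\ge k\}=\inf\{h\ge0:r_M(h)<k\}.
\end{equation}

\begin{prop}(Distance Formula)\label{distance}
For every persistence module $M$,
$$\lambda_{\vec w}(M)(k,\vec x)=\inf\{d_{\vec w}(M,N):\dim N_{\vec x}<k\}.$$
\end{prop}

\begin{proof}
By \eqref{threshold} it suffices to show that $r_M(h)$ is the least value of $\dim N_{\vec x}$ among the modules $N$ which are $h$-interleaved with $M$.

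For any such $N$, the map $\tau^{2h}=\psi\varphi:M_{\vec x-h\vec u}\to M_{\vec x+h\vec u}$ passes through $N_{\vec x}$, so $r_M(h)\le\dim N_{\vec x}$. Equality holds for the image $N=\tau^{2h}M$, graded by $N_{\vec y}=\tau^{2h}M_{\vec y-h\vec u}$. This module is $h$-interleaved with $M$ by the multiplication $\tau^{2h}:M\to N$ and the inclusion $N\to M$.
\end{proof}

\begin{ex}
Let $n=1$ and let $M$ be the interval module on $[0,10)$. For $h<5$ the module $N$ in the proof is the interval module on $[h,10-h)$. It vanishes at $x=3$ exactly when $h>3$, and indeed $\lambda(M)(1,3)=3$.
\end{ex}

\section{Stability and Injectivity}\label{Stability}

\subsection{Stability}

\begin{thm}(Multiparameter Landscape Stability)\label{main}
For all persistence modules $M,M'$ and every weight $\vec w$,
$$\|\lambda_{\vec w}(M)-\lambda_{\vec w}(M')\|_\infty\le d_{\vec w}(M,M')\le d(M,M').$$
\end{thm}

\begin{proof}
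In $d_{\vec w}(M,N)\le d_{\vec w}(M,M')+d_{\vec w}(M',N)$, take the infimum over $N$ with $\dim N_{\vec x}<k$. This gives $\lambda_{\vec w}(M)(k,\vec x)\le d_{\vec w}(M,M')+\lambda_{\vec w}(M')(k,\vec x)$, and $M,M'$ may be exchanged. The second inequality is Remark \ref{general}.
\end{proof}

This completes the proof of Theorem 4.1 of \cite{Vip}, and of its weighted form, Corollary 4.2 there. The same argument shows that the landscape is extremal.

\begin{cor}(Maximality)
Among the $[0,\infty]$-valued functions of $M$ which are $1$-Lipschitz for $d_{\vec w}$ and vanish when $\dim M_{\vec x}<k$, the largest is $\lambda_{\vec w}(M)(k,\vec x)$.
\end{cor}

\begin{proof}
The landscape has both properties. Any $F$ which has them satisfies $F(M)\le d_{\vec w}(M,N)$ whenever $\dim N_{\vec x}<k$.
\end{proof}

Theorem \ref{main} also shows that landscapes are $1$-Lipschitz in $\vec x$, and so measurable. Indeed, for $h=\|\vec v\|_\infty^{\vec w}$ the monomials $\vec z^{h\vec u\pm\vec v}$ give an $h$-interleaving of $M$ with its shift $\vec y\mapsto M_{\vec y+\vec v}$.

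\subsection{Wasserstein Stability}

Both companion results rest on the following observation.

\begin{lem}(Landscape Differences)\label{chord}
Fix $\vec w$ and $\vec x$. The set $C_k=\{h\ge0:r_N(h)<k\le r_M(h)\}$ is an interval, possibly empty, of length $(\lambda_{\vec w}(M)-\lambda_{\vec w}(N))_+(k,\vec x)$.
\end{lem}

\begin{proof}
By \eqref{threshold} it is the intersection of an initial segment of $[0,\infty)$ ending at $\lambda_{\vec w}(M)(k,\vec x)$ with a final segment starting at $\lambda_{\vec w}(N)(k,\vec x)$.
\end{proof}

For an interval $I$ of the poset $\mathbb R^n$, the module $\mathds 1^I$ is one dimensional on $I$, with identity maps there, and zero elsewhere. Let $M,N$ be direct sums of countably many such modules and let $q\in[1,\infty)$. A \textit{matching} indexes their summands by a common countable set, $M\cong\bigoplus_j\mathds 1^{I_j}$ and $N\cong\bigoplus_j\mathds 1^{J_j}$, with empty intervals allowed. The \textit{persistence weighted $q$-Wasserstein distance} of \cite{Vip} is given by
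$$d_{\overline W_q}(M,N)^q=\inf_{\text{matchings}}\ \sum_j|I_j\cup J_j|\;d(\mathds 1^{I_j},\mathds 1^{J_j})^q,$$
where $|\cdot|$ is Lebesgue outer measure. Norms of landscapes are taken over $\mathbb N\times\mathbb R^n$.

\begin{prop}($q$-Landscape Stability)\label{wasserstein}
For countable direct sums $M=\bigoplus_jM_j$ and $N=\bigoplus_jN_j$ of arbitrary modules,
\begin{equation}\label{subadd}
\|\lambda(M)-\lambda(N)\|_q^q\le\sum_j\|\lambda(M_j)-\lambda(N_j)\|_q^q.
\end{equation}
In particular, countable sums of interval modules satisfy $\|\lambda(M)-\lambda(N)\|_q\le d_{\overline W_q}(M,N)$.
\end{prop}

\begin{proof}
Fix $\vec x$. Two numbers $0\le s\le t$ both lie in $C_k$ exactly when $r_N(s)<k\le r_M(t)$, which happens for $(r_M(t)-r_N(s))_+$ values of $k$. Let $\mu$ be the measure $q(q-1)(t-s)^{q-2}\,ds\,dt$ on $\{0\le s<t\}$ if $q>1$, and the measure $dt$ on $\{0\le s=t\}$ if $q=1$. Then $\mu(C\times C)=|C|^q$ for every interval $C\subset[0,\infty)$, so Lemma \ref{chord} gives
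$$\sum_k\big(\lambda(M)(k,\vec x)-\lambda(N)(k,\vec x)\big)_+^q=\int\big(r_M(t)-r_N(s)\big)_+\,d\mu.$$
Ranks add over direct sums, so the integrand is at most $\sum_j(r_{M_j}(t)-r_{N_j}(s))_+$. Apply the same identity to each pair $M_j,N_j$, add the inequality with $M$ and $N$ exchanged, and integrate over $\vec x$. This proves \eqref{subadd}.

Finally, $|\lambda(\mathds 1^I)-\lambda(\mathds 1^J)|$ vanishes outside $\{1\}\times(I\cup J)$ and is at most $d(\mathds 1^I,\mathds 1^J)$ by Theorem \ref{main}. Insert this bound in \eqref{subadd} and take the infimum over matchings.
\end{proof}

\subsection{Injectivity}

Write $M\sim N$ if $\beta_M=\beta_N$ almost everywhere on $\{(\vec a,\vec b):\vec a\le\vec b\}\subset\mathbb R^{2n}$.

\begin{prop}(Injectivity)\label{injective}
Two modules satisfy $M\sim N$ if and only if $\lambda_{\vec w}(M)=\lambda_{\vec w}(N)$ for every weight $\vec w$. Thus $M\mapsto(\lambda_{\vec w}(M))_{\vec w}$ is well defined and injective on equivalence classes. It is $1$-Lipschitz from the distance induced by $d$ to the distance $\sup_{\vec w}\|\lambda_{\vec w}(M)-\lambda_{\vec w}(N)\|_\infty$.
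\end{prop}

\begin{proof}
The set where $\beta_M>\beta_N$ is the union of the sets $E_k=\{\beta_N<k\le\beta_M\}$. By symmetry, it suffices for the first claim to show that $E_k$ fails to be null exactly when $\lambda_{\vec w}(M)(k,\vec x)>\lambda_{\vec w}(N)(k,\vec x)$ for some $\vec w,\vec x$. By Lemma \ref{chord}, the latter says that some ray $h\mapsto(\vec x-h\vec u,\vec x+h\vec u)$ meets $E_k$ in a segment of positive length. Write $(\vec a,\vec b)\prec(\vec a',\vec b')$ if $a_i'<a_i$ and $b_i<b_i'$ for all $i$.
\begin{enumerate}
\item Suppose $E_k$ contains no pair $p\prec p'$. Then each ray meets it at most once. As $\prec$ is an open condition, the closure of $E_k$ contains no such pair either. The closure therefore meets each line of direction $(-\vec 1,\vec 1)$ at most once, and is null by Fubini's theorem.
\item Suppose $E_k$ contains a pair $p\prec p'$. By monotonicity it contains the open box between them, so it is not null. A point $(\vec a,\vec b)$ of this box has $a_i<b_i$ for all $i$. It lies on the ray with $\vec x=(\vec a+\vec b)/2$ and $\vec u=(\vec b-\vec a)/\min_i(b_i-a_i)$, which thus meets $E_k$ in a segment of positive length.
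\end{enumerate}
The supremum in the statement is a pseudometric which vanishes on equivalent pairs, and it is bounded by $d$ by Theorem \ref{main}. Hence it is bounded by the induced distance on the quotient.
\end{proof}

\section{Conclusion}

The earlier proof of Theorem \ref{main} was already short, so the gain there lies in structure more than in length. Interleaving maps must still be composed once, but this now happens in the one line showing that $d$ is a pseudometric. The only step specific to landscapes is the factorisation of $\tau^{2h}$ through its image. It replaces the erosion inequality and the comparison of suprema, and it yields an equality, from which maximality follows as well as stability.

For the companion results, Lemma \ref{chord} and a count take the place of the $k^{\text{th}}$ maximum formula and the rearrangement inequality. The count is a form of the layer cake argument familiar from rearrangement theory \cite{LL}. Its case $q=1$ for two intervals of the real line appears, in integrated form, in \cite[Lemma 3.2]{BZ}. The same lemma removes presentations and Betti numbers from the proof of injectivity, which therefore applies to all modules. Reading landscapes along rays in this way is close to the viewpoint of \cite{FMN}.

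Finally, the right hand side of Proposition \ref{distance} defines a stable invariant for any pseudometric on persistence modules. It would be interesting to know for which other pseudometrics it can be computed.

\begin{thebibliography}{CdSGO16}
\bibitem[AN25]{AN} C.~Ayhan and T.~Needham. Equivalence of landscape and erosion distances for persistence diagrams. arXiv:2506.21488, 2025.
\bibitem[BdSS15]{BdSS} P.~Bubenik, V.~de Silva and J.~Scott. Metrics for generalized persistence modules. \textit{Found. Comput. Math.}, 15:1501--1531, 2015.
\bibitem[Bub15]{Bub15} P.~Bubenik. Statistical topological data analysis using persistence landscapes. \textit{J. Mach. Learn. Res.}, 16:77--102, 2015.
\bibitem[Bub26]{Bub26} P.~Bubenik. A Hilbert space embedding of persistence diagrams and barcodes. arXiv:2608.08858, 2026.
\bibitem[BZ25]{BZ} P.~Bubenik and W.~Zhao. A rank-based distance for interval modules and Wasserstein stability of persistence landscapes. arXiv:2509.20921, 2025.
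\bibitem[CdSGO16]{CdSGO} F.~Chazal, V.~de Silva, M.~Glisse and S.~Oudot. \textit{The Structure and Stability of Persistence Modules}. Springer, 2016.
\bibitem[FLL+25]{Fu} Y.~Fu, E.~Lagoda, S.~Li, T.~Needham, L.~Ver Hoef and M.~Weiler. Persistent homology for labeled datasets: Gromov--Hausdorff stability and generalized landscapes. arXiv:2512.08794, 2025.
\bibitem[FMN26]{FMN} P.~Fang, W.~Mio and T.~Needham. Landscape intervals: a geometric framework for multiparameter persistence landscapes. arXiv:2610.42090, 2026.
\bibitem[GC17]{GC} O.~G\"afvert and W.~Chach\'olski. Stable invariants for multiparameter persistence. arXiv:1703.03632, 2017.
\bibitem[LL01]{LL} E.~H.~Lieb and M.~Loss. \textit{Analysis}, second edition. American Mathematical Society, 2001.
\bibitem[Pat18]{Pat} A.~Patel. Generalized persistence diagrams. \textit{J. Appl. Comput. Topol.}, 1:397--419, 2018.
\bibitem[Pie74]{Pie} A.~Pietsch. $s$-Numbers of operators in Banach spaces. \textit{Studia Math.}, 51:201--223, 1974.
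\bibitem[Puu17]{Puu} V.~Puuska. Erosion distance for generalized persistence modules. arXiv:1710.01577, 2017.
\bibitem[SCL+17]{SCLRO} M.~Scolamiero, W.~Chach\'olski, A.~Lundman, R.~Ramanujam and S.~\"Oberg. Multidimensional persistence and noise. \textit{Found. Comput. Math.}, 17:1367--1406, 2017.
\bibitem[Vip18]{Vip} O.~Vipond. Multiparameter persistence landscapes. arXiv:1812.09935, 2018. Journal version: \textit{J. Mach. Learn. Res.}, 21(61):1--38, 2020.
\end{thebibliography}

\end{document}
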